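# ADVANTAGE UPDATING WITH UNENDING NORMALIZATION

Claude

*Autonomous unpublished manuscript*

## Convergence, and a Sharp Learning-Rate Condition for Fixed Update Orders

## ABSTRACT

Baird (1993) proved that advantage updating converges if normalization eventually stops. He left open the full algorithm, in which learning and normalizing both continue forever. That algorithm is analyzed here for lookup tables and finite discounted problems with bounded, possibly noisy reinforcement. Baird's learning-rate conditions, including $\beta=\alpha\Delta t$, are assumed throughout.

These conditions turn out not to be sufficient. Suppose that each learning update is followed by a fixed number of uniformly random normalizing updates at a constant rate, and that the learning rates $\alpha_t$ are deterministic and nonincreasing in time. Then values and advantages converge to optimality for every problem, every initialization, and every fixed update order meeting Baird's conditions **if and only if $\sum_t\alpha_t^{3/2}<\infty$**. For rates $t^{-p}$, the threshold is $p=2/3$, where *Q*-learning has $p=1/2$.

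With the same normalization, square-summable rates suffice if all state-action pairs are trained at comparable speeds and the exploration mechanism reads the tables only at intervals of growing length. A counterexample shows that the last condition cannot simply be deleted. If normalization is instead slow compared with learning, then the values and the policy converge even when exploration reads the tables at every step.

## 1. INTRODUCTION

This report removes the restriction to finitely many normalizing updates from Theorem 1 of Baird (1993), and examines what must be assumed in its place. Section 2 fixes notation and reviews earlier results. Section 3 states the algorithm and identifies a bias that normalization creates whenever it changes the policy. Section 4 gives two lemmas on perturbed *Q*-learning, and section 5 bounds the bias. Section 6 proves three convergence theorems. Section 7 gives two counterexamples, one of which shows that the condition on $\sum\alpha_t^{3/2}$ is exact for fixed update orders and nonincreasing rates. Section 8 covers implementation and the cases that remain open.

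## 2. REINFORCEMENT LEARNING SYSTEMS

Consider a Markov decision process (MDP) with finitely many states, a common finite set of actions, and $d$ state-action pairs. Action $u$ in state $x$ produces a reinforcement $R$ and a next state $x'$. Their joint distribution, given the past, depends only on $(x,u)$, and $|R|\le\bar R$. A time step lasts $\Delta t$, and the discount per step is $\Gamma=\gamma^{\Delta t}<1$. All norms are maximum norms. The operator

$$(TQ)(x,u)=E\big[R+\Gamma\max_{u'}Q(x',u')\,\big|\,x,u\big]$$

is a contraction with factor $\Gamma$ and fixed point $Q^*$. The optimal values and advantages are $V^*(x)=\max_uQ^*(x,u)$ and $A^*=(Q^*-V^*)/\Delta t$.

*Q*-learning converges with probability one when the rates applied to each pair have an infinite sum and a finite sum of squares (Watkins and Dayan, 1992; Jaakkola, Jordan, and Singh, 1994; Tsitsiklis, 1994). The order of the updates does not matter. For small $\Delta t$, however, the $Q$ values within a state are typically almost equal, which makes the policy hard to represent.

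Baird (1993) introduced advantage updating to deal with this. His Theorem 1 shows that the values and the policy converge when there are finitely many normalizing updates. His Theorem 2 shows that the largest advantage in each state tends to zero when there are finitely many learning updates. Neither covers the algorithm as it is run. He announced a proof for that case, but none appears to have been published.

Later convergence results concern other algorithms. Bellemare et al. (2016) treat exact iteration of the *advantage learning* operator, which uses one table. Tang et al. (2023), Daley et al. (2025), and Lee (2026) analyze VA-learning and forms of dueling *Q*-learning. Saha et al. (2026) prove convergence with probability one for an importance-weighted algorithm with two tables, under a fixed ergodic behavior policy. None of these algorithms contains Baird's random normalizing update, so his two theorems remain the closest earlier results.

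The difficulty with that update comes from ties between actions. Ties are known to give *Q*-learning with constant rate $\alpha$ a bias that can be of order $\sqrt\alpha$ (Zhang and Xie, 2026). The bias found here is different in that it also falls on actions that are not being trained, where it can accumulate without limit.

The proofs use Doob's $L^2$ inequality and two other standard facts. First, a martingale converges almost surely on the event that its conditional variances have a finite sum. Second, for uniformly bounded, nonnegative, adapted variables $Y_k$, the sums $\sum Y_k$ and $\sum E[Y_k\mid\mathcal F_{k-1}]$ are almost surely both finite or both infinite (Lévy's lemma).

The letter $C$ denotes constants that depend only on the MDP, the initial tables, and the parameters $N$ and $\omega$ defined below. Appendix A lists the notation.

## 3. THE FULL ADVANTAGE UPDATING ALGORITHM

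The system stores $V(x)$ and $A(x,u)$, starting from arbitrary fixed tables. Let $A_{\max}(x)=\max_uA(x,u)$. Written as assignments, Baird's updates (21)–(23) are as follows.

> **LEARN:** after observing $R$ and $x'$ from the pair $(x,u)$,
>
> $$A(x,u)\leftarrow(1-\alpha)A(x,u)+\alpha\Big[A_{\max}(x)+\frac{R+\Gamma V(x')-V(x)}{\Delta t}\Big],$$
>
> $$V(x)\leftarrow V(x)+\frac\beta\alpha\big[A_{\max}^{\rm new}(x)-A_{\max}^{\rm old}(x)\big].$$
>
> **NORMALIZE:** in a state $x$, draw an action $w$ uniformly and independently of the past, and set
>
> $$A(x,w)\leftarrow A(x,w)-\omega A_{\max}(x).$$

Step $t=0,1,\dots$ consists of one learning update on a pair $(x_t,u_t)$, followed by finitely many normalizing updates. The rates $\alpha$ and $\omega$ lie in $(0,1]$. Unless stated otherwise, the rates, the trained pairs, and the normalized states may depend on the past and on fresh random numbers.

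The *basic conditions* are that, with probability one,

$$\beta_t=\alpha_t\Delta t,\qquad\sum_t\alpha_t^2<\infty,\qquad\sum_{t:(x_t,u_t)=(x,u)}\alpha_t=\infty\ \text{ for every }(x,u).\tag{1}$$

These are the rate conditions of Baird's Theorem 1. He allows finitely many exceptions to the first, which amounts to changing the initial tables.

*Standard normalization* means that every step has the same number $N\ge1$ of normalizing updates, all with the same constant rate $\omega$. Each is made in a state drawn uniformly and independently of the past. Baird's simulations normalize in this way, with $N=1$.

The algorithm *converges fully* if $V\to V^*$ and $A\to A^*$ with probability one. Then $A_{\max}\to0$, and the implied policy is optimal from some time on. This is the third type of convergence in section 7 of Baird's report.

Define

$$B=A\,\Delta t,\qquad m(x)=\max_uB(x,u),\qquad W=V-m,\qquad Q(x,u)=W(x)+B(x,u).$$

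Thus $V(x)=\max_uQ(x,u)$. As Baird observed, a learning update acts on $Q$ exactly as *Q*-learning does. It leaves $W$ unchanged.

A normalizing update in state $x$ adds $\kappa(u)=-\omega m(x)\mathbf 1[u=w]$ to $B(x,u)$. Let $g$ be the *greedy* action before the update, meaning the first maximizer of $B(x,\cdot)$. With primes marking new values, define the *loss* of the update by

$$\ell=m'(x)-B'(x,g).$$

Then $0\le\ell\le\omega|m(x)|$, and $\ell>0$ only if the greedy action changes. Since $m'(x)-m(x)=\kappa(g)+\ell$ and $V$ is unchanged,

$$Q'(x,u)-Q(x,u)=\big[\kappa(u)-\kappa(g)\big]-\ell\qquad\text{for every action }u.$$

The term in brackets has conditional mean zero. The loss is subtracted from every action in the state.

Let $\Pi_t$ keep the entry $(x_t,u_t)$ of a table and set the others to zero, and put $G_tZ=Z+\alpha_t\Pi_t(TZ-Z)$. A whole step then has the form

$$Q_{t+1}=G_tQ_t+y_t+\mu_t-\ell_t.\tag{2}$$

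Here $y_t$ is the mean-zero sampling error of the learning update, $\mu_t$ is the sum of the bracketed terms, and $\ell_t(x)$ is the total loss in state $x$. For a set $I$ of steps, write $L(I)=\sum_{t\in I}\sum_x\ell_t(x)$.

The size of the normalizing updates will be measured by

$$\Phi=\sum_{x,u}B(x,u)^++\sum_xm(x)^-,$$

where $+$ and $-$ denote positive and negative parts. This extends the sum used in the proof of Baird's Theorem 2. It satisfies $\|m\|\le\Phi\le d\|m\|$. Let $\Phi_t$ be its value at the start of step $t$, and $\varphi_t$ its value just after the learning update of that step.

**Lemma 1.** *Let $\beta_t=\alpha_t\Delta t$ and $\bar V=\max\{\|V_0\|,\|W_0\|,\bar R/(1-\Gamma)\}$.*

(1) *At all times $\|V\|\le\bar V$ and $\|W\|\le\bar V$. Also $\|y_t\|\le2\bar V\alpha_t$.*

(2) *Under standard normalization, $\|\mu_t\|$ and $\sum_x\ell_t(x)$ are at most $N\varphi_t$. With $\theta=(1-\omega/d^2)^{1/2}$,*

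$$\Phi_{t+1}\le\varphi_t\le\Phi_t+4\bar V\alpha_t,\qquad E\big[\Phi_{t+1}^2\,\big|\,\text{history through learning update }t\big]\le\theta^2\varphi_t^2.$$

**Proof:**

After a learning update, $V(x)$ lies between its old value and $(1-\alpha)V(x)+\alpha(R+\Gamma V(x'))$. After a normalizing update, $m(x)$ lies between its old value and zero, so $W(x)$ lies between its old value and $V(x)$. Part (1) follows by induction.

A learning update replaces $B(x,u)$ by $(1-\alpha)B(x,u)+\alpha(R+\Gamma V(x')-W(x))$. This raises $B(x,u)^+$ by at most $2\bar V\alpha$. It changes $m(x)$ by the same amount as $V(x)$, which is at most $2\bar V\alpha$. Hence $\varphi_t\le\Phi_t+4\bar V\alpha_t$.

A normalizing update never increases $\Phi$, and this gives the bounds on $\mu_t$ and $\ell_t$. With probability at least $1/d$, it selects the greedy action of a state that maximizes $|m|$. In that case $\Phi$ falls by $\omega\|m\|\ge\omega\Phi/d$. The last inequality follows. □

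Let $I$ be a deterministic interval of steps starting at $s$. Call a σ-field $\mathcal H$ *admissible* for $I$ if it contains the history before step $s$, and each normalizing choice in $I$ is still uniform given $\mathcal H$ and the past. If $\alpha_t\le a_t$ for deterministic numbers $a_t$, then Lemma 1 and Minkowski's inequality give

$$E[\varphi_t^2\mid\mathcal H]^{1/2}\le\theta^{t-s}\Phi_s+4\bar V\sum_{r=s}^t\theta^{t-r}a_r,\qquad t\in I.\tag{3}$$

If also $\sum a_t^2<\infty$, then taking $s=0$ shows that

$$\sum_tE\varphi_t^2<\infty,\quad\text{and almost surely }\ \varphi_t\to0,\ \ A_{\max}\to0,\ \text{ and }\sum_ty_t,\ \sum_t\mu_t\text{ converge}.\tag{4}$$

Only the loss in (2) remains to be controlled.

## 4. *Q*-LEARNING WITH PERTURBATIONS

This section concerns deterministic recursions

$$Y_{t+1}=G_tY_t+p_t.\tag{5}$$

It uses only that $T$ is a contraction. Each $G_t$ is nonexpansive.

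Divide time into consecutive *epochs* $[\tau_i,\tau_{i+1})$. An epoch ends as soon as every pair has received a total learning rate of at least 1 within it. Under the basic conditions every epoch is finite. The first lemma is a form of the usual argument for *Q*-learning (see Bertsekas and Tsitsiklis, 1996).

**Lemma 2.** *Let $Y$ satisfy (5), and let $Z_s=Y_s$ and $Z_{t+1}=G_tZ_t$ for $t\ge s$.*

(1) $\displaystyle\max_{s\le t\le r}\|Y_t-Z_t\|\le\frac2{1-\Gamma}\max_{s\le t\le r}\Big\|\sum_{k=s}^{t-1}p_k\Big\|$.

(2) *The error $\|Z_t-Q^*\|$ never increases. Once every pair has received total rate at least 1, it is at most $q\|Z_s-Q^*\|$, where $q=(1+\Gamma)/2$.*

(3) *Suppose that all epochs are finite and that, as $i\to\infty$,*

$$\max_{\tau_i\le t\le\tau_{i+1}}\Big\|\sum_{k=\tau_i}^{t-1}p_k\Big\|=o\Big(1+\max_{\tau_i\le t\le\tau_{i+1}}\|Y_t\|\Big).$$

*Then $Y_t\to Q^*$. The displayed condition holds whenever $\sum p_t$ converges.*

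**Proof:**

Put $P_t=\sum_{k=s}^{t-1}p_k$ and $U=Y-Z-P$. Step $t$ moves one entry of $U$ a fraction $\alpha_t$ of the way toward the same entry of $TY_t-TZ_t-P_t$. Hence $\max\|U\|\le\Gamma\max\|Y-Z\|+\max\|P\|$, which gives (1).

For (2), let $\rho=\|Z_s-Q^*\|$. Nonexpansiveness keeps the error at most $\rho$. An update of $(x,u)$ multiplies the excess of $|Z(x,u)-Q^*(x,u)|$ over $\Gamma\rho$ by at most $1-\alpha_t$. When the rates sum to at least 1, the product of these factors is below $1/2$.

For (3), let $\rho_i$ be the error $\|Y-Q^*\|$ at time $\tau_i$, and $\bar\rho_i$ its maximum on $[\tau_i,\tau_{i+1}]$. Parts (1) and (2) give $\bar\rho_i\le\rho_i+o(1+\bar\rho_i)$ and $\rho_{i+1}\le q\rho_i+o(1+\bar\rho_i)$. So eventually $1+\bar\rho_i\le2(1+\rho_i)$, and $\rho_{i+1}\le(q+o(1))\rho_i+o(1)$. Therefore $\rho_i$ and $\bar\rho_i$ tend to zero. □

The next lemma bounds the total distance moved, however unevenly the pairs are updated. Related bounds are known for products of matrices (Vladimirov, Elsner, and Beyn, 2000) and for averaging systems, where Chazelle (2011) also uses induction on the number of coordinates.

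**Lemma 3.** *There is a constant $C_0=C_0(d,\Gamma)$ such that every finite run of (5), with any pairs and any rates in $[0,1]$, satisfies*

$$\sum_t\|G_tY_t-Y_t\|\le C_0\Big(\|TY_0-Y_0\|+\sum_t\|p_t\|\Big).$$

**Proof:**

The following is proved by induction on $k$. If all nonzero rates are applied to a set $J$ of $k$ pairs, then the bound holds with some constant $\Lambda_k$, and with $\|TY_0-Y_0\|$ replaced by the maximum over $J$, written $\|TY_0-Y_0\|_J$. The perturbations may affect any entries. The case $k=0$ is trivial.

For a table $Z$, let $Z^J$ be the unique table that equals $Z$ outside $J$ and satisfies $TZ^J=Z^J$ on $J$. It exists by contraction, and the map $Z\mapsto Z^J$ is nonexpansive. So $\rho(Z)=\|Z-Z^J\|$ is Lipschitz with constant 2, and

$$(1-\Gamma)\rho(Z)\le\|TZ-Z\|_J\le2\rho(Z).$$

Unperturbed updates in $J$ do not change $Z^J$, and Lemma 2(2) applies to them with $Z^J$ in place of $Q^*$.

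Form epochs using only the pairs in $J$. The last one may be incomplete. Let $\rho_i$ be $\rho(Y)$ at the start of epoch $i$, and let $P_i$ be the sum of $\|p_t\|$ over that epoch. By nonexpansiveness, $Y$ stays within $P_i$ of the unperturbed run from the start of the epoch. Thus $\rho(Y)\le\rho_i+2P_i$ throughout the epoch, and $\rho_{i+1}\le q\rho_i+2P_i$. It follows that

$$\sum_i\rho_i\le\frac{\rho_0+2\sum_iP_i}{1-q}.$$

In each epoch, some pair of $J$ receives total rate at most 2. Its updates move $Y$ by a total of at most $4(\rho_i+2P_i)$. Regard these updates as perturbations. By the induction hypothesis, the updates of the other $k-1$ pairs move $Y$ by a total of at most

$$\Lambda_{k-1}\big(2\rho_i+P_i+4(\rho_i+2P_i)\big).$$

Summing over the epochs completes the induction. □

## 5. THE LOSS CAUSED BY NORMALIZATION

A loss occurs only when a normalizing update carries the difference between two actions across zero. The accumulated loss is therefore a discrete local time. If learning does not react to the random normalizing choices, it cannot hold this difference near zero for long.

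The same principle limits changes of leader in prediction by random-walk perturbation (Devroye, Lugosi, and Neu, 2013). For Brownian motion, local times on curves are studied by Bass and Burdzy (2001). Here the size of the random steps depends on the past and may vanish, so estimates for random walks do not apply. The argument instead uses the convex functions $z\mapsto E|X-z|$, a familiar device for martingales (see, for example, Lowther, 2008).

**Lemma 4.** *Let $F_0\le F_1\le\dots\le F_r$ be convex functions on the line, Lipschitz with constant 1, with $|z|\le F_k(z)\le|z|+S$. Let $z_0,\dots,z_{r-1}$ satisfy $\sum_k|z_k-z_{k-1}|\le v$. Then for every integer $K\ge1$,*

$$\sum_{k=0}^{r-1}\big(F_{k+1}(z_k)-F_k(z_k)\big)\le(K+2)S+\frac{2v}K.$$

**Proof:**

For a slope $\lambda\in[-1,1]$, let $\psi_k(\lambda)=\inf_z(F_k(z)-\lambda z)$. This lies in $[0,S]$, is nondecreasing in $k$, and is concave in $\lambda$. Take the slopes $\lambda_i=-1+2i/K$ for $0\le i\le K$, and put

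$$\hat F_k(z)=\max_i\big(\lambda_iz+\psi_k(\lambda_i)\big),\qquad U_k=F_k-\hat F_k.$$

Since $|z|\le\hat F_k\le F_k$, the remainder satisfies $0\le U_k\le S$. Also

$$\sum_k(\hat F_{k+1}-\hat F_k)(z_k)\le\sum_k\sum_i\big(\psi_{k+1}(\lambda_i)-\psi_k(\lambda_i)\big)\le(K+1)S.$$

Where $F_k$ is differentiable, the concave function $\lambda\mapsto\lambda z+\psi_k(\lambda)$ has the unique maximizer $F_k'(z)$. A best slope among the $\lambda_i$ is therefore within $2/K$ of $F_k'(z)$. Thus $|U_k'|\le2/K$ almost everywhere, and $U_k$ is Lipschitz with that constant. Summation by parts gives

$$\sum_k(U_{k+1}-U_k)(z_k)=U_r(z_{r-1})-U_0(z_0)+\sum_{k=1}^{r-1}\big(U_k(z_{k-1})-U_k(z_k)\big)\le S+\frac{2v}K.$$

Adding the two bounds proves the lemma. □

**Lemma 5.** *Assume $\beta_t=\alpha_t\Delta t$ and standard normalization. Let $\mathcal H$ be admissible for $I=[s,r)$. Let $Z_s=Q_s,Z_{s+1},\dots,Z_r$ be bounded $\mathcal H$-measurable tables, and put $v=\sum_{t\in I}\|Z_{t+1}-Z_t\|$. Suppose that learning update $t$ changes $Q$ by*

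$$Z_{t+1}-Z_t+\hat y_t+c_t,$$

*where $\hat y_t$ is bounded and has mean zero given $\mathcal H$ and the history before step $t$. Then for every integer $K\ge1$,*

$$E[L(I)\mid\mathcal H]\le CK\,E\Big[\Big\|\sum_{t\in I}(\hat y_t+\mu_t)\Big\|+\sum_{t\in I}\|c_t\|\ \Big|\ \mathcal H\Big]+\frac{Cv}K.$$

**Proof:**

All expectations are conditional on $\mathcal H$. For a triple $(x,u,u')$, put $D(Q)=Q(x,u)-Q(x,u')$. The loss cancels in this difference. So a normalizing update changes $D$ by an amount of mean zero, and the expected change in $D^+$ is nonnegative and equals half the expected change in $|D|$.

The loss of the update is at most the sum of the changes in $D^+$ over those triples in which $u'$ was greedy beforehand. Writing $\tilde Q_t$ for the table just after learning update $t$, it follows that

$$E\,L(I)\le\frac12\sum_{(x,u,u')}\ \sum_{t\in I}E\big(|D(Q_{t+1})|-|D(\tilde Q_t)|\big).\tag{6}$$

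Fix a triple, and split each step into a learning half and a normalizing half. For $k=2(t-s)$, put

$$X_k=D(Q_t-Z_t),\qquad X_{k+1}=D(\tilde Q_t-Z_{t+1}),\qquad z_k=z_{k+1}=-D(Z_{t+1}).$$

Given $\mathcal H$, the $z_k$ are constants with total variation at most $2v$. The sequence $X$ starts at zero, and its increments are alternately $D(\hat y_t+c_t)$ and $D(\mu_t)$. Define

$$F_k(z)=E|X_k-z|+2\sum E\|c_t\|,$$

where the sum is over the learning updates among the first $k$ half-steps. By Jensen's inequality, $F_k$ is nondecreasing in $k$. The conditions of Lemma 4 hold with

$$S=2E\Big\|\sum_{t\in I}(\hat y_t+\mu_t)\Big\|+4\sum_{t\in I}E\|c_t\|.$$

The inner sum in (6) consists of the terms $F_{k+1}(z_k)-F_k(z_k)$ with $k$ odd, and the terms with $k$ even are nonnegative. Lemma 4 now gives the result. □

## 6. CONVERGENCE OF THE FULL ALGORITHM

Three situations are considered: slow normalization, evenly trained pairs, and a fixed but otherwise arbitrary order of updates. The first theorem is the simplest. It contains Baird's Theorem 1, because its condition (2) holds when normalization stops.

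**Theorem 1.** *With probability one, $V\to V^*$, $A-A_{\max}\to A^*$, and the implied policy is eventually optimal, if:*

(1) *The basic conditions hold.*

(2) *The sum of the rates $\omega$ of the normalizing updates in epoch $i$ tends to zero almost surely as $i\to\infty$.*

*In addition, $A_{\max}(x)\to0$ in every state that has a unique optimal action and whose normalizing rates have an infinite sum.*

**Proof:**

By Lemma 1(1), the series $\sum y_t$ converges, and a normalizing update changes $Q$ by at most $4\bar V\omega$. Lemma 2(3), applied to (2), gives $Q\to Q^*$. This proves the first statement.

Suppose that $x$ has a unique optimal action. Since $Q\to Q^*$, $\omega\to0$, and $m$ is bounded, normalization eventually stops changing the greedy action in $x$. After that, a normalizing update that selects the greedy action replaces $W(x)$ by $(1-\omega)W(x)+\omega V(x)$, and no other update changes $W(x)$. By Lévy's lemma, the rates of these updates have an infinite sum. Hence $W(x)\to V^*(x)$, and $m(x)\to0$. □

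In the next theorem, the *experience* of step $t$ means $(x_t,u_t,\alpha_t,R_t,x_t')$.

**Theorem 2.** *Advantage updating converges fully if:*

(1) *The basic conditions hold, and normalization is standard.*

(2) *There is a deterministic nonincreasing sequence $a_t$ with $\sum a_t^2<\infty$ such that, almost surely,*

$$\sup_t\frac{\alpha_t}{a_t}<\infty\qquad\text{and}\qquad H=\sup_i\sum_{\tau_i\le t<\tau_{i+1}}a_t<\infty.$$

(3) *Time is divided into deterministic consecutive batches whose lengths tend to infinity. The normalizing choices in a batch are independent of the σ-field generated by the earlier history and all the experience of that batch.*

**Proof:**

It is enough to work on the event $\sup\alpha_t/a_t\le M$, for each integer $M$. Replace $a_t$ by $Ma_t$, and run the algorithm on the same observations and normalizing choices with rates $\min(\alpha_t,a_t)$. Nothing changes on that event. So assume $\alpha_t\le a_t$. By (4) and Lemma 2(3), it remains to show that

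$$L([\tau_i,\tau_{i+1}))=o(\bar Q_i),\qquad\text{where }\bar Q_i=1+\max_{\tau_i\le t\le\tau_{i+1}}\|Q_t\|.\tag{7}$$

Fix an integer $K$, and let $k=K^4$. Cut all sufficiently late batches into blocks $I_j=[s_j,s_{j+1})$ with lengths between $k$ and $2k$. Let $\mathcal H_j$ be generated by the history before $s_j$ and the experience in $I_j$. These σ-fields increase with $j$, and condition (3) makes $\mathcal H_j$ admissible for $I_j$.

Consider one block, and write $s=s_j$. Let $Z$ be ordinary *Q*-learning, started from $Q_s$ and run on the experience of the block. It is $\mathcal H_j$-measurable and stays bounded by $\max(\|Q_s\|,\bar V)$, so

$$v\le Cka_s(1+\|Q_s\|).$$

A *Q*-learning update with given experience is nonexpansive. Hence $\|Q_t-Z_t\|\le2N\sum_{r\in I_j}\varphi_r$ throughout the block. Lemma 5 applies with $\hat y_t=0$ and $\|c_t\|\le2a_s\|Q_t-Z_t\|$.

By inequality (3), $E[\varphi_t^2\mid\mathcal H_j]^{1/2}\le\theta^{t-s}\Phi_s+Ca_s$. The $\mu_t$ are martingale differences given $\mathcal H_j$, so

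$$E\Big[\Big\|\sum_{I_j}\mu_t\Big\|\ \Big|\ \mathcal H_j\Big]\le C(\Phi_s+\sqrt k\,a_s),\qquad E\Big[\sum_{I_j}\|c_t\|\ \Big|\ \mathcal H_j\Big]\le Cka_s(\Phi_s+ka_s).$$

For all blocks late enough that $k^2a_s\le1$, Lemma 5 and Lemma 1 therefore give

$$E[L(I_j)\mid\mathcal H_j]\le CK\big(\Phi_{s_j}+\sqrt k\,a_{s_j}\big)+\frac CK\,ka_{s_j}\big(1+\|Q_{s_j}\|\big),\tag{8}$$

$$E[\Phi_{s_{j+1}}\mid\mathcal H_j]\le\theta\Phi_{s_j}+Ca_{s_j}.\tag{9}$$

Both $L(I_j)$ and $\Phi_{s_{j+1}}$ are $\mathcal H_{j+1}$-measurable. Their second moments are summable, by (4) and the bound on block lengths. Their deviations from their conditional means thus form almost surely convergent series. When (8) and (9) are summed over the blocks contained in epoch $i$, the conditional expectations can be removed at a cost of $o(1)$.

For those blocks, $\sum_jka_{s_j}\le H+o(1)$, because $ka_{s_j}$ is at most the sum of $a_t$ over the preceding block. Since $\Phi_t\to0$, summing (9) gives $\sum_j\Phi_{s_j}\le CH/k+o(1)$. At most two further blocks meet the epoch, and their losses tend to zero. Summing (8) now gives

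$$\limsup_i\frac{L([\tau_i,\tau_{i+1}))}{\bar Q_i}\le CH\Big(\frac K{\sqrt k}+\frac1K\Big)=\frac{2CH}K.$$

The constant does not depend on $K$, so (7) follows. □

Condition (2) is easy to check in the usual settings. Let $a_t=(t+1)^{-p}$ with $1/2<p\le1$. Suppose that, given any history, each pair is tried within the next $r$ steps with probability at least $\epsilon>0$. If $\chi_j$ indicates that a given pair is tried during $[jr,(j+1)r)$, then

$$\sum_ja_{(j+1)r}\big(\chi_j-E[\chi_j\mid\text{history before }jr]\big)$$

converges. Thus, if $\alpha_t\ge ca_t$ for a constant $c>0$, the pair receives total rate at least $(c\epsilon/r)\sum a_t-o(1)$ over any late interval. This makes $H$ finite. By the strong law for bounded martingale differences, the number $\nu$ of visits to each pair grows linearly. So condition (2) holds both for $\alpha_t=(t+1)^{-p}$ and for rates $\nu^{-p}$ based on visit counts.

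With either choice of rates, Theorem 2 covers a single trajectory of a fixed behavior policy that tries every action and gives an irreducible chain. In a communicating MDP, it also covers ε-greedy exploration, with fixed ε > 0, based on a copy of $A$ that is refreshed between batches. The batch lengths may grow arbitrarily slowly, and optimal actions may be tied.

The third theorem drops all comparison between the training speeds of different pairs.

**Theorem 3.** *Advantage updating converges fully if:*

(1) *The basic conditions hold, and normalization is standard.*

(2) *The pairs $(x_t,u_t)$ and the rates $\alpha_t$ are fixed in advance.*

(3) *$\alpha_t\le a_t$ for a nonincreasing sequence with $\sum a_t^{3/2}<\infty$.*

**Proof:**

It will be shown that the total loss is finite. Assume $a_t\le1$, and put $b_t=\theta^{t/2}+a_{\lfloor t/2\rfloor}$. This sequence is nonincreasing, with $\sum b_t=\infty$ and $\sum b_t^{3/2}<\infty$. Also $\alpha_t\le b_t$, and inequality (3) gives $E\varphi_t^2\le Cb_t^2$.

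Let $\eta>0$ and an integer $K\ge1$ be given; they are chosen below. Starting from a time $s_0$ with $b_{s_0}\le\eta$, divide time into blocks $I_j=[s_j,s_{j+1})$ on which $\eta\le\sum b_t\le2\eta$. Put $\sigma_j=(\sum_{I_j}b_t^2)^{1/2}$. For $j\ge1$,

$$\sigma_j\le(2\eta b_{s_j})^{1/2}\le(2/\eta)^{1/2}\sum_{t\in I_{j-1}}b_t^{3/2},$$

so $\sum_j\sigma_j<\infty$.

On block $j$, let $Z_{s_j}=Q_{s_j}$ and $Z_{t+1}=G_tZ_t$. By condition (2), this noiseless run is determined by the history before $s_j$. Let $v_j$ be the total distance it moves. Define

$$\delta_j=\max_{s_j\le t\le s_{j+1}}\|Q_t-Z_t\|,\qquad S_j=\max_{s_j\le t\le s_{j+1}}\Big\|\sum_{r=s_j}^{t-1}(y_r+\mu_r)\Big\|.$$

All of these variables are bounded for each $j$. Doob's inequality gives $ES_j\le C\sigma_j$, and Lemma 2(1) gives $\delta_j\le C(S_j+L(I_j))$.

Apply Lemma 5, with $\mathcal H$ the history before $s_j$, with $\hat y_t=y_t$, and with

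$$c_t=\alpha_t\Pi_t\big[(TQ_t-Q_t)-(TZ_t-Z_t)\big].$$

Since $\sum_{I_j}\|c_t\|\le4\eta\delta_j$, there is a constant $C_1$, independent of $K$ and $\eta$, such that

$$E\,L(I_j)+E\delta_j\le C_1K\sigma_j+C_1K\eta\,E\delta_j+\frac{C_1}K\,Ev_j.\tag{10}$$

Joined end to end, the noiseless runs form a solution of (5) with one perturbation, of size at most $\delta_j$, at the end of each block. Lemma 3 gives, for every $J$,

$$\sum_{j<J}v_j\le C_0\Big(\|TQ_{s_0}-Q_{s_0}\|+\sum_{j<J}\delta_j\Big).\tag{11}$$

Choose $K\ge4C_0C_1$, and then $\eta\le1/(4C_1K)$. Summing (10) and using (11),

$$\sum_{j<J}E\,L(I_j)+\frac12\sum_{j<J}E\delta_j\le C_1K\sum_j\sigma_j+\frac14E\|TQ_{s_0}-Q_{s_0}\|.$$

The right side is finite and independent of $J$. So $\sum\ell_t$ converges almost surely. By (4) and Lemma 2(3), $Q\to Q^*$ and $A_{\max}\to0$. Therefore $V\to V^*$ and $A=(Q-V)/\Delta t+A_{\max}\to A^*$. □

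## 7. COUNTEREXAMPLES

The first counterexample uses the MDP in Table 1. Its noise is uniform, as in Baird's simulations.

**Table 1. Counterexample for a fixed update order**

| State | Action | Reinforcement | Next state |
|---|---|---|---|
| $x$ | 1 or 2 | uniform on $[-1,1]$ | $o$ |
| $x$ | 3 | 1 | $o$ |
| $o$ | 1, 2, or 3 | 0 | $o$ |

For every discount, $V^*(x)=1$, and action 3 is the only optimal action in $x$. The two inferior actions are tied. The losses they generate will push action 3 down faster than learning raises it.

**Theorem 4.** *Fix any $N\ge1$, $\omega\in(0,1]$, and $\epsilon>0$, and use standard normalization. Suppose that:*

(1) *The rates $\alpha_t\in(0,1]$ are deterministic and nonincreasing, and $\beta_t=\alpha_t\Delta t$.*

(2) *$\sum\alpha_t^2<\infty$ and $\sum\alpha_t^{3/2}=\infty$.*

*Then for the MDP in Table 1 there are initial tables, and a fixed update order meeting the basic conditions, for which the following has probability at least $1-\epsilon$: action 3 is never greedy in $x$, $A(x,3)\to-\infty$, and $\limsup V(x)\le0$.*

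**Proof:**

Start with all entries zero, except that $B(x,3)=-b$ for a large $b>0$. The entries for state $o$ remain zero. Round $k$ consists of steps $6k,\dots,6k+5$. It trains $(x,1)$, $(x,2)$, $(o,1)$, $(o,2)$, and $(o,3)$, and ends with a *free step*, which will be assigned later to either $(x,3)$ or $(o,1)$. Since the rates are monotone, each of the six positions has infinite total rate.

Consider an auxiliary system with the same updates, except that the maximum in state $x$ is taken over actions 1 and 2 only. It coincides with the real system as long as $Q(x,3)<V(x)$. In the auxiliary system, neither $b$ nor the assignment of free steps affects any entry other than $(x,3)$. Lemma 1 and statement (4) hold for it by the same proofs, with $(x,3)$ omitted from $\Phi$. All targets lie in $[-1,1]$, so $|V|\le1$, $|W|\le1$, and $|m|\le2$.

Write $Q^i=Q(x,i)$ and $D=Q^1-Q^2$. Let $D_k$ be the value of $D$ at the start of round $k$, and put $a_k=\alpha_{6k}$ and $a_k'=\alpha_{6k+1}$.

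Let $\mathcal E$ be the event that the total loss of the auxiliary system is finite. Steps 1–3 show that $P(\mathcal E)=0$. On $\mathcal E$, statement (4) and Lemma 2(3) with $T=0$ give $Q^1,Q^2\to0$. Since $\varphi_t\to0$, this also holds at the moments between the updates of a step.

*Step 1: $\sum a_k|D_k|=\infty$ almost surely on $\mathcal E$.*

Let $\xi_k$ and $\xi_k'$ be the two random reinforcements in round $k$. Then

$$D_{k+1}=D_k+a_k\xi_k+\zeta_k-a_kD_k+e_k,$$

where

$$\zeta_k=-a_k'\xi_k'+\sum_{t=6k}^{6k+5}\big(\mu_t(x,1)-\mu_t(x,2)\big),\qquad e_k=a_k(Q^2_{6k+1}-Q^2_{6k})-(a_k-a_k')Q^2_{6k+1}.$$

The variable $\zeta_k$ has mean zero given the history up to and including $\xi_k$, and $\sum E\zeta_k^2<\infty$. On $\mathcal E$ the series $\sum|e_k|$ converges, because $|Q^2_{6k+1}-Q^2_{6k}|\le2N\varphi_{6k}$ and the rates are monotone.

Let $f_k(z)=(z^2+a_k)^{1/2}$. This function is convex, $|f_k'|\le1$, and $f_k''\ge5^{-3/2}a_k^{-1/2}$ on $|z|\le2\sqrt{a_k}$. Use Taylor's formula when $|D_k|\le\sqrt{a_k}$. Otherwise use convexity and $a_k^{3/2}\xi_k^2\le a_k|D_k|$. In both cases

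$$f_k(D_{k+1})-f_k(D_k)\ge f_k'(D_k)a_k\xi_k+f_k'(D_k+a_k\xi_k)\zeta_k+\frac{a_k^{3/2}\xi_k^2}{23}-2a_k|D_k|-|e_k|.$$

The left side has bounded partial sums on $\mathcal E$, since $0\le f_k-f_{k+1}\le\sqrt{a_k}-\sqrt{a_{k+1}}$. The first two terms on the right form convergent martingale series. Finally, $\sum a_k^{3/2}\xi_k^2=\infty$, because $\sum a_k^{3/2}=\infty$ and $\sum a_k^{3/2}(\xi_k^2-1/3)$ converges. This proves Step 1.

*Step 2: near ties are frequent on $\mathcal E$.*

Call round $k$ *close* if, just after some update in it, $|D|\le2a_k$ and $|Q^1|,|Q^2|\le1/4$. The claim is that

$$\sum_ka_k\mathbf 1[k\text{ is close}]=\infty\quad\text{almost surely on }\mathcal E.\tag{12}$$

Let $\sigma=1$ if $D\ge0$, and $\sigma=-1$ otherwise. For one update taking $D$ to $D'$, write

$$|D'|-|D|=\sigma(D'-D)+\chi.$$

Here $\chi=2|D'|$ if the update changes $\sigma$, and $\chi=0$ otherwise. For a normalizing update, $\chi=2\ell$. In late rounds on $\mathcal E$, a learning update changes $D$ by at most $2a_k$. So it can change $\sigma$ only in a close round, and then $\chi\le4a_k$.

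The terms $\sigma(D'-D)$ in round $k$ add up to a martingale difference $M_k$, with $\sum EM_k^2<\infty$, plus

$$-\sigma a_kQ^1_{6k}+\sigma'a_k'Q^2_{6k+1},$$

where $\sigma$ and $\sigma'$ are the signs at the starts of steps $6k$ and $6k+1$. In late rounds on $\mathcal E$, this expression is at most $-a_k|D_k|+|e_k|+a_k\mathbf 1[\sigma\ne\sigma']$.

If $\sigma\ne\sigma'$ in a late round that is not close, then a normalizing update changed the sign, with loss $|D'|>2a_k$. Writing $L_k$ for the loss in round $k$, it follows that in late rounds

$$|D_{k+1}|-|D_k|\le M_k-a_k|D_k|+|e_k|+3L_k+9a_k\mathbf 1[k\text{ is close}].$$

Summing and using Step 1 gives (12).

*Step 3: a near tie leads to a loss of order $a_k$ with probability bounded away from zero.*

Call $k$ *regular* if $a_k\le1/24$ and $a_{k+21}\ge a_k/2$. The sum of $a_k$ over all other $k$ is finite, since all but finitely many of them satisfy $a_k<2(a_k-a_{k+21})$.

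Let $k$ be regular, write $a=a_k$, and stop at the first moment that makes round $k$ close. Define a target $h=m+a$ if $m\ge0$, and $h=m-a$ otherwise. Then $|h|\ge a$, and both $B(x,1)$ and $B(x,2)$ are within $3a$ of $h$. Call the round *successful* if the following then happen.

- Each learning update of action 1 or 2, through round $k+20$, puts its entry of $B$ within $\omega a/20$ of a prescribed point. That point is obtained by moving the entry toward $h$ by $a/5$, or to $h$ if $h$ is nearer.
- Every normalizing update before the last of these learning updates falls in state $o$.
- The next normalizing update falls in state $x$. It selects the greedy action if $m>0$, and the other of actions 1 and 2 if $m<0$.

While these requirements are met, $W(x)$ is constant. Each learning update takes an entry at distance $\rho$ from $h$ to distance at most $\max(\rho-3a/20,\ \omega a/20)$. In particular, $|Q^i|\le1/4+6a\le1/2$ for $i=1,2$.

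The rates involved lie in $[a/2,a]$, so each learning increment has density at least $1/(2a)$ on $[-a/4,a/4]$. All required increments lie in that interval. Each learning requirement therefore has conditional probability at least $\omega/20$, and each normalizing requirement at least $1/6$. The number of requirements is bounded in terms of $N$. So success has conditional probability at least some $c=c(N,\omega)>0$.

On success, each of the two actions is trained at least 20 times and ends within $\omega a/20$ of $h$. Then $|D|\le\omega a/10$ and $|m|\ge19a/20$. The final normalizing update, which lies in round $k+20$, has loss

$$\omega|m|-|D|\ge\omega a/2.$$

Closeness and success of round $k$ are determined before round $k+21$. Apply Lévy's lemma to each residue class of $k$ modulo 21, first for close regular rounds and then for successful ones, with weights $a_k$. By (12), the sum of $a_k$ over successful rounds is infinite almost surely on $\mathcal E$. The total loss is then infinite, so $P(\mathcal E)=0$.

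*Step 4: assigning the free steps.*

Since the total loss is infinite almost surely, there are deterministic consecutive windows $I_1,I_2,\dots$ such that

$$P\big(L(I_i)\le i\big)\le2^{-i}.$$

They can be chosen so that all their rates are at most $1/2$, and the free steps in each have total rate at least 1. In each window, assign to $(x,3)$ free steps of total rate between 1 and $3/2$. Assign every other free step to $(o,1)$. The basic conditions now hold.

Let $\pi(s,t)>0$ be the product of $1-\alpha_r$ over the steps $r\in[s,t)$ assigned to $(x,3)$. Solving the recursion for $Q^3$ gives

$$Q^3_t=-b\,\pi(0,t)+\Big[1-\pi(0,t)+\sum_{s<t}\pi(s+1,t)\big(\mu_s(x,3)-\ell_s(x)\big)\Big].$$

The term in brackets does not depend on $b$. The part containing $\mu$ is almost surely bounded, by (4) and summation by parts. Since $1-\alpha\ge4^{-\alpha}$ for $\alpha\le1/2$, the weight $\pi(s+1,t)$ is at least $1/64$ for $s\in I_{i-1}$ and $t\in I_i$. By the Borel–Cantelli lemma, $L(I_i)\to\infty$. So the term in brackets tends to $-\infty$ almost surely.

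It follows that $Q_t^3\to-\infty$, and also that $\sup_tQ_t^3\to-\infty$ almost surely as $b\to\infty$. Choose $b$ so that $\sup_tQ_t^3<-4N-3$ with probability at least $1-\epsilon$. On that event, at every moment of every step $t$,

$$Q^3\le(Q_t^3+1)/2+2N<-1\le V(x).$$

So the real and auxiliary systems coincide forever, and action 3 is never greedy. Since $W$ is bounded, $A(x,3)\to-\infty$.

Finally, $Q^1$ and $Q^2$ are at most the solutions of their recursions with the losses omitted. Those solutions tend to zero by Lemma 2(3). Hence $\limsup V(x)\le0$. □

Theorems 3 and 4 together give an exact condition.

**Corollary.** *Let $\alpha_t\in(0,1]$ be deterministic and nonincreasing, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. Let $\beta_t=\alpha_t\Delta t$, and use standard normalization with any $N$ and $\omega$. Advantage updating converges fully for every finite discounted MDP with bounded reinforcement, all initial tables, and every fixed order that gives each pair infinite total rate, if and only if*

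$$\sum_t\alpha_t^{3/2}<\infty.$$

*For $\alpha_t=(t+1)^{-p}$ with $1/2<p\le1$, this holds exactly when $p>2/3$.*

The second counterexample shows that even training and rates of order $1/t$ are not enough, if the choice of actions and rates may react to each normalizing update.

**Theorem 5.** *Let $N=1$ and $\omega\in(0,1]$. There is a deterministic MDP with one state and two actions, together with initial tables and a rule for choosing actions and rates from the current tables, such that with probability one:*

(1) *Conditions (1) and (2) of Theorem 2 hold, with $a_t=1/(t+1)$.*

(2) *The value remains at $0\ne V^*$, and the suboptimal action is greedy infinitely often.*

**Proof:**

Let the actions give reinforcements 1 and 2. Put $h_j=1/(j+j_0)$, with $j_0\ge4/\omega$. Start with $V=0$, $B=(h_0,\ h_1-\omega h_0)$, and a counter $j=0$.

The following will hold at the start of every step: $V=0$, the greedy entry of $B$ is $h_j$, and the other entry is either $h_{j+1}-\omega h_j$ or, if $j\ge1$, $(1-\omega)h_{j-1}$.

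Train the action that is not greedy, with the rate that raises its entry to exactly $h_{j+1}$. The required increase is $\omega h_j$ or $h_{j-1}(\omega-2h_{j+1})$, and both lie in $[\omega h_j/2,\ 2\omega h_j]$. The error $R+\Gamma V-Q=R+m-B$ lies in $[1,3]$. So the rate lies in $[\omega h_j/6,\ 2\omega h_j]$, which is contained in $(0,1]$. The maximum of $B$ does not change, and therefore $V$ stays at zero.

If the normalizing update selects the action that is not greedy, its entry becomes $h_{j+1}-\omega h_j$. Otherwise the greedy entry falls to $(1-\omega)h_j<h_{j+1}$, the actions exchange roles, and $j$ is increased by one. In both cases the stated property is preserved.

The counter increases with probability $1/2$ at each step, so $j\le t$ and $j/t\to1/2$. Thus $\alpha_t\ge c/(t+1)$ for a constant $c>0$, and $\alpha_t=O(1/t)$ almost surely. After the first step, the action trained is the one last normalized, so the trained actions are independent and uniform. The remark after Theorem 2 gives (1). The greedy action changes infinitely often, and $V^*=2/(1-\Gamma)$, which gives (2). □

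## 8. IMPLEMENTATION ISSUES

With standard normalization, there are two safe designs. A system that explores every pair regularly can use the usual rates $t^{-p}$, $1/2<p\le1$, and explore from a copy of its advantages that is refreshed at growing intervals. A system that sweeps through a model in a prescribed and possibly very uneven order should use $p>2/3$.

With a lookup table and few actions, the update itself can be changed. Subtracting $\omega A_{\max}(x)$ from all actions in $x$ at once leaves $Q$ unchanged, so no loss occurs. This requires writing every entry of the state, where Baird's update writes one.

Several cases are not settled here. All the theorems keep Baird's condition $\beta=\alpha\Delta t$, although his simulations use a larger ratio when $\Delta t$ is small. Theorem 3 bounds the rates by one sequence indexed by time, so it does not cover rates based on visit counts when the counts are extremely uneven. Exploration that is ε-greedy in the current table is covered by Theorem 1 when normalization is slow, but remains open under standard normalization. Theorem 5 does not decide that case, because its rule also adapts the rates. Function approximation is not treated.

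## 9. CONCLUSION

Random normalization adds two terms to *Q*-learning: a mean-zero disturbance, and a loss that lowers every action in a state whenever normalization changes the greedy action. Because of the loss, Baird's rate conditions do not by themselves ensure convergence of the full algorithm.

Under those conditions and standard normalization, the algorithm converges fully when pairs are trained evenly and exploration reads the tables at growing intervals. For fixed update orders and deterministic nonincreasing rates, the exact condition for a guarantee on all finite discounted problems is $\sum\alpha_t^{3/2}<\infty$. When normalization is slow, the values and the policy converge under any exploration that meets Baird's conditions.

## APPENDIX A: NOTATION

| Symbol | Meaning |
|---|---|
| $\Gamma$, $d$ | Discount per step, and number of state-action pairs |
| $\alpha$, $\beta$, $\omega$ | Rates for advantages, values, and normalization |
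| $N$ | Number of normalizing updates per step |
| $B$, $m$ | $A\,\Delta t$, and its maximum in each state |
| $W$, $Q$ | $V-m$, and $W+B$ |
| $G_t$ | Expected learning update at step $t$ |
| $y_t$, $\mu_t$ | Mean-zero disturbances from learning and from normalizing |
| $\ell_t$, $L(I)$ | Loss in step $t$, and total loss over a set of steps |
| $\Phi_t$, $\varphi_t$ | Distance from normal form before and after learning update $t$ |
| $[\tau_i,\tau_{i+1})$ | Epoch in which every pair receives total rate at least 1 |
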